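\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ts}{\tilde{s}}
\newcommand{\hx}{\hat{x}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\pf}{\par\noindent\textbf{Proof: }}
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{\large\bf When the Kalman Code Is Optimal, and When It Is Not, for Estimation and Control of a Scalar Plant over Gaussian Channels with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the least mean-square error $D^*(P)$ with which a scalar Gauss-Markov process with pole $a$ can be tracked without delay over a Gaussian channel with noiseless feedback and average power $P$. The same quantity determines the least LQG cost. The noise is shaped by a stable rational filter $1+\sum_{j\ge1}H_jz^j$, and all causal strategies, linear or not, are allowed. We prove a converse that balances prediction against smoothing separately at each lag. It gives an explicit sufficient condition, for channels of any order, under which a linear code built on the Kalman filter is exactly optimal. We verify the condition for relaxation channels of every order when the closed loop is overdamped. We also verify it at low power for stable sources and channels with a positive impulse response whose modes are simple, include a dominant one, and decay faster than the source. For first-order moving-average noise with coefficient $|g|\le\min\{1,|a|/4\}$, we obtain $D^*(P)$ in closed form at every power. For every stable rational noise filter and every $a$, we show that $1/D^*(P)=P+1-(|a|-|H_1|)^2-\sum_{j\ge2}H_j^2+o(1)$ as $P\to\infty$. Finally, for any such filter other than $1$, no linear time-invariant code is optimal at any positive power if $a=0$, or at any sufficiently large power if $|aH_1|<\sum_{j\ge1}H_j^2$. The sufficient and the necessary conditions do not meet, and exact optimality between them is left open.
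\end{abstract}

\section{Introduction}

A sensor that reports to a controller over a Gaussian channel faces two questions. The first is how much power is needed to keep the plant stable. The second is how small the error can be made with a given power when the plant is persistently disturbed. For channels with memory, the first question is tied to the feedback capacity and has been studied extensively, whereas much less is known about the second. The relevant work falls roughly into three groups.

1) \emph{Feedback communication.} Schalkwijk and Kailath \cite{sk} achieved the capacity of the additive white Gaussian noise (AWGN) channel with a linear scheme. Cover and Pombra \cite{cp} characterized the feedback capacity for colored noise, and Kim \cite{kim06,kim10} solved the first-order moving-average case and gave a stationary variational formula. Fay and Sabag \cite{fay} recently completed the proof that a Schalkwijk-Kailath scheme is optimal for every rational spectrum.

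2) \emph{Equivalences among communication, estimation, and control.} Elia \cite{elia} identified the transmission rate with a Bode integral. Liu and Elia \cite{le} showed that the optimal feedback generator is a Kalman filter (KF), and that the tradeoff between power and rate is a tradeoff between prediction and smoothing. Their source has no process noise, so that all of its information is present at time $0$. Middleton \emph{et al.} \cite{mid} showed that the feedback capacity determines stabilizability over a first-order moving-average channel.

3) \emph{Performance under persistent disturbances.} For a scalar plant and an AWGN channel, linear strategies are optimal; see Bansal and Ba\c{s}ar \cite{bb}, Tatikonda \emph{et al.} \cite{tsm}, and Khina \emph{et al.} \cite{khina}. The proof compares the capacity with the causal rate-distortion function \cite{gp}, and it succeeds because the source and the channel are matched \cite{grv}. Linear codes for vector sources and memoryless channels are studied in \cite{han,jin}. Without matching, one has a team problem with a nonclassical information pattern, for which nonlinear strategies can be better \cite{wit}. We know of no published exact solution with both process noise and channel memory.

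This paper takes the three-way equivalence of \cite{le} as its starting point and adds process noise. For a scalar plant with pole $a$ and a stable rational noise filter $H$, we obtain the following results.

1) \emph{A sufficient condition for channels of any order.} To each linear code of Kalman type we attach an explicit sequence of prices, one for each age of information. If the prices are nonnegative and nonincreasing, then the code is optimal among all causal codes (Theorem~\ref{th:main}).

2) \emph{Exact solutions.} The condition holds for relaxation channels of every order when the loop is overdamped. It also holds at low power for a stable source and a channel with a positive impulse response, if the channel modes are simple, include a dominant one, and decay faster than the source; the other modes may be complex (Theorem~\ref{th:classes}). For first-order moving-average noise with $|g|\le\min\{1,|a|/4\}$, we obtain a closed form at all powers (Corollary~\ref{co:ma}).

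3) \emph{A high-power law for every channel.} We determine the inverse of the optimal distortion up to $o(1)$ (Theorem~\ref{th:high}). At this order only the first noise tap can help, and every other tap hurts.

4) \emph{Failure of linear time-invariant (LTI) codes.} If $H\ne1$, no LTI code is optimal for a memoryless source at any positive power. If $|aH_1|<\sum_{j\ge1}H_j^2$, none is optimal at any sufficiently large power (Theorem~\ref{th:fail}).

Several ingredients have precedents. Converses that reveal part of the source to the receiver are used in source broadcasting by Reznic \emph{et al.} \cite{rfz} and Tian \emph{et al.} \cite{tian}. Our recursion is the Schur recursion for lossless lattices \cite{vai}, and the identity in Appendix~\ref{app:id} is a squared-eigenfunction identity of the kind known for the Ablowitz-Ladik system \cite{al}. The code behind result 4) uses rare large inputs, as in capacity per unit cost \cite{verdu}, and is a one-sample relative of hybrid digital-analog coding against known interference \cite{wnc}.

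The paper is organized as follows. Section~\ref{sec:ex} gives a motivating example, and Section~\ref{sec:model} describes the model and the Kalman code. Section~\ref{sec:suff} proves the sufficient condition, and Section~\ref{sec:classes} verifies it. Section~\ref{sec:high} treats high power, and Section~\ref{sec:nec} proves the necessary condition. Longer computations are in the appendices.

\textbf{Notations:} All signals vanish before time $0$, and $y^t:=(y_0,\ldots,y_t)$. The symbol $z$ is the unit \emph{delay}, so a rational function is \emph{stable} if it has no pole in $|z|\le1$. For a real rational function $F$ we write $\bar F(z):=F(1/z)$; on complex numbers the bar is conjugation. We write $[F]_+$ for the part of the Fourier series of $F$ with strictly positive powers of $z$. A function with $F=\bar F$ is regarded as a function of $\omega:=z+1/z$, and $\omega_a:=a+1/a$. The norm $\|\cdot\|$ is the $L^2$ norm, on the unit circle or on the probability space. Logarithms are natural, and $h(\cdot)$ is differential entropy.

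\section{Motivating example: white and moving-average noise}\label{sec:ex}

Let $x_t=ax_{t-1}+w_t$ with standard Gaussian $w_t$. On a channel with feedback capacity $C$, the mean-square error satisfies the classical bound \cite{gp,tsm}
\begin{equation}\label{eq:classical}
D\ge\frac1{\exp(2C)-a^2}.
\end{equation}
On the AWGN channel, sending a multiple of the receiver's prediction error gives $D=1/(1+P-a^2)$, which meets (\ref{eq:classical}).

Now let $y_t=u_t+N_t-gN_{t-1}$ with $0<g\le1$. By \cite{kim06}, $C=\log\alpha$, where $\alpha>1$ solves $P=(\alpha^2-1)(1-g/\alpha)^2$. For $a=2$, $g=1/2$, and $P=168/65$, the bound (\ref{eq:classical}) is about $0.811$. Corollary~\ref{co:ma} shows that the true minimum is $125/124$.

The reason for the gap is that feedback increases capacity by aligning the input with past noise. An input that is aligned with the past carries old information, while the estimator also needs the fresh sample $w_t$. A tight converse must therefore keep a separate account for information of each age.

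\section{Channel model and the Kalman code}\label{sec:model}

\subsection{The estimation problem}

Let $\{w_t\}$ and $\{N_t\}$ be independent i.i.d.\ $\calN(0,1)$ sequences. The source and the channel are
\begin{equation}\label{eq:model}
x_t=ax_{t-1}+w_t,\qquad y_t=u_t+s_t+N_t,\qquad s_t:=\sum_{j\ge1}H_jN_{t-j}.
\end{equation}
Here $H=1+\sum_{j\ge1}H_jz^j$ is rational and stable, with denominator $q$ normalized by $q(0)=1$. As in \cite{le}, the channel is equivalent to one with intersymbol interference $1/H$ and white noise.

A \emph{code} makes $u_t$ a measurable function of $(x^t,y^{t-1})$ and the estimate $\hx_t$ a measurable function of $y^t$. Both may also depend on a common random seed independent of $(w,N)$. The encoder thus knows $(w^t,N^{t-1})$. With $\tx_t:=x_t-\hx_t$, the distortion and the power are
\[
D:=\limsup_{T\to\infty}\frac1{T+1}\sum_{t=0}^T\E\tx_t^2,\qquad
P:=\limsup_{T\to\infty}\frac1{T+1}\sum_{t=0}^T\E u_t^2 .
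\]
Let $D^*(P)$ be the infimum distortion over codes of power at most $P$. A code that attains it is \emph{optimal at} $P$. Multiplying the source or the channel signals by $(-1)^t$ shows that $D^*$ is unchanged by $a\to-a$ and by $H(z)\to H(-z)$.

\subsection{The control problem}

Consider the plant $\xi_{t+1}=a\xi_t+\nu_t+w_{t+1}$ with $\xi_0=w_0$. The sensor chooses $u_t$ from $(\xi^t,y^{t-1})$, and the controller chooses $\nu_t$ from $y^t$. Let $J^*(P)$ be the infimum of the upper time average of $\E(\xi_t^2+r\nu_t^2)$, where $r\ge0$. The following standard reduction (cf.\ \cite{tsm}) transfers our formulas for $D^*$ to control.

\begin{prop}
Let $a\ne0$, and let $\Pi>0$ solve $\Pi=1+a^2r\Pi/(\Pi+r)$. Then $J^*(P)=\Pi+\frac{a^2\Pi^2}{\Pi+r}D^*(P)$.
\end{prop}

\pf With $\ell:=a\Pi/(\Pi+r)$, completing squares gives
\[
\sum_{t=0}^T\E(\xi_t^2+r\nu_t^2)=(T+2)\Pi-\Pi\,\E\xi_{T+1}^2+(\Pi+r)\ell^2\sum_{t=0}^T\E(\xi_t+\nu_t/\ell)^2 .
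\]
Since $\xi_t-x_t$ is a function of $y^{t-1}$, the relation $\tx_t=\xi_t+\nu_t/\ell$ puts controllers and estimators in one-to-one correspondence. This proves ``$\le$''. If the cost is finite, then for each $\varepsilon>0$ and each large $T$ there is $T'\in[T,(1+\varepsilon)T]$ with $\E\xi_{T'+1}^2=O(1/\varepsilon)$. Using the identity at $T'$ proves ``$\ge$''. \done

\subsection{The Kalman code}

Let $a>0$ and $q(a)q(1/a)\ne0$. Choose a gain $c>0$ and a real polynomial $o$ with $o(0)=1$ and no zero in $|z|\le1$. Put
\[
A:=1-az,\qquad O:=o/q,\qquad \alpha_0:=Ao,\qquad \beta_0:=cq .
\]
Perform the spectral factorization
\begin{equation}\label{eq:Q}
Q(\omega):=\alpha_0\bar\alpha_0+\beta_0\bar\beta_0=Kd\bar d,
\end{equation}
where the polynomial $d$ has $d(0)=1$ and no zero in $|z|\le1$. Let $S:=\alpha_0/d$, $\Delta:=d/q$, and $\kappa:=\Delta(1/a)/c$. Evaluating (\ref{eq:Q}) at $z=a$ gives
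\begin{equation}\label{eq:kappa}
K\kappa\Delta(a)=c .
\end{equation}
Consider the linear code
\begin{equation}\label{eq:code}
u=\frac{co}{d}\,w+(OS-H)N,\qquad e:=\frac yO=\frac{\beta_0w+\alpha_0N}{d},\qquad \hx_t=a\hx_{t-1}+\kappa e_t .
\end{equation}
It is admissible because $OS-H$ vanishes at $z=0$. Its error is the stable response
\begin{equation}\label{eq:err}
\tx=\frac{d-\kappa cq}{Ad}\,w-\frac{\kappa o}{d}\,N .
\end{equation}
In steady state, $e$ is white with variance $K$. The cross-spectrum of $\tx$ with $e$ is $(c/\bar\Delta-\kappa K)/A$, which by (\ref{eq:kappa}) contains only negative powers of $z$. Hence the decoder is a KF. The cross-spectrum of $u$ with $e$ is $KO-H\bar S$.

\begin{definition}
The code (\ref{eq:code}) is a \emph{Kalman code} if each input is orthogonal to the past outputs, that is, if
\begin{equation}\label{eq:orth}
O=1+K^{-1}[H\bar S]_+ .
\end{equation}
We denote its distortion and power by $D_c$ and $P_c$.
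\end{definition}

Condition (\ref{eq:orth}) is the orthogonality condition of \cite{le}. It is a finite system of equations for the coefficients of $o$.

\section{A sufficient condition for optimality}\label{sec:suff}

\subsection{The lattice and its prices}

Starting from $(\alpha_0,\beta_0)$, define $\tau_L=\tan\theta_L:=\beta_L(0)/\alpha_L(0)$ with $|\theta_L|<\pi/2$, and define polynomials by
\begin{equation}\label{eq:schur}
\begin{pmatrix}\alpha_{L+1}\\ z\beta_{L+1}\end{pmatrix}
=\mathbf R_L\begin{pmatrix}\alpha_L\\ \beta_L\end{pmatrix},\qquad
\mathbf R_L:=\begin{pmatrix}\cos\theta_L&\sin\theta_L\\-\sin\theta_L&\cos\theta_L\end{pmatrix}.
\end{equation}
Their degrees are bounded, $\alpha_L\bar\alpha_L+\beta_L\bar\beta_L=Q$, and $\alpha_{L+1}(0)^2=K_L:=\prod_{l\le L}(1+\tau_l^2)$. Define the polynomial $Y_L(\omega)$ and, when $\tau_L\ne0$, the \emph{price} of age $L$ by
\begin{equation}\label{eq:price}
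Y_L:=\frac{\beta_L\bar\alpha_L-\bar\beta_L\alpha_L}{z-1/z},\qquad
\mu_L:=\frac{Y_L(\omega_a)}{a\,\tau_L\,Q(\omega_a)} .
\end{equation}

\begin{theorem}\label{th:main}
Suppose that a Kalman code has $\tau_L\ne0$ for all $L$ and $\mu_0\ge\mu_1\ge\cdots\ge0$. Then every code satisfies
\begin{equation}\label{eq:main}
\frac{D-D_c}{\kappa^2}+\frac{P-P_c}{c^2}\ge0 .
\end{equation}
In particular, $D^*(P_c)=D_c$.
\end{theorem}

\begin{remark}\rm
For white noise all prices are equal, and only the total information matters. For colored noise, the proof uses one inequality between prediction and smoothing for each lag $L$, with weight $\mu_L-\mu_{L+1}$.
\end{remark}

\subsection{Prediction versus smoothing at each lag}

For a pair of input sequences $(w,N)$, define lattice outputs $e_L$ and $\epsilon_L$ by
\begin{equation}\label{eq:lattice}
\begin{pmatrix}e_L\\ \epsilon_L\end{pmatrix}=\mathbf R_L\begin{pmatrix}e_{L-1}\\ z\epsilon_{L-1}\end{pmatrix},
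\qquad e_{-1}:=N,\quad z\epsilon_{-1}:=w .
\end{equation}
These are finite causal filters of $(w,N)$. They are lossless: $|e_L|^2+|\epsilon_L|^2=|w|^2+|N|^2$ on the unit circle. Since (\ref{eq:schur}) and (\ref{eq:lattice}) use the same rotations,
\begin{equation}\label{eq:inv}
\alpha_{L+1}e_L+z\beta_{L+1}\epsilon_L=\alpha_0N+\beta_0w .
\end{equation}

Now take an arbitrary code with finite second moments. Define the \emph{virtual source} $w'$ as the sequence that, put in place of $w$ in the first equation of (\ref{eq:code}), produces the actual input $u$. Define the \emph{virtual noise} $N'$ as the sequence that, put in place of $N$ in (\ref{eq:err}), produces the actual error $\tx$. Since $d/o$ is stable, $w'$ is a stable filter of $(u,N)$ and $N'$ is a stable filter of $(\tx,w)$.

\begin{lemma}\label{le:entropy}
For every such code and all $T\ge L\ge0$,
\[
\sum_{t=0}^T\E\left[e_L(w',N)_t^2+\epsilon_L(w,N')_t^2\right]\ge2(T+1)-L-L\log K_L .
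\]
\end{lemma}

\pf We may condition on the seed. First express the lattice outputs through $w$ and $\check y:=N+(\beta_0/\alpha_0)w$. If $w=0$, the coefficient of $\check y_t$ in $e_{L,t}$ is $\prod_{l\le L}\cos\theta_l=K_L^{-1/2}$. If $\check y=0$, then (\ref{eq:inv}) gives $e_L=-(\beta_{L+1}/\alpha_{L+1})z\epsilon_L$. In that case $\epsilon_L=(\cos\theta_L+\sin\theta_L\,\beta_L/\alpha_L)z\epsilon_{L-1}$, and the factor in parentheses has constant term $1/\cos\theta_L$. Therefore
\begin{align*}
K_L^{1/2}e_{L,t}&=\check y_t+\text{a linear function of }(\check y^{t-1},w^{t-L-1}),\\
K_L^{-1/2}\epsilon_{L,t}&=w_{t-L}+\text{a linear function of }(\check y^{t},w^{t-L-1}).
\end{align*}
For the inputs $(w',N)$ we have $\check y=y/(OS)$, and $w'_j$ is a function of $(w^j,y^{j-1})$. For the inputs $(w,N')$ we have $\check y=A\hx/(\kappa S)$, which is a causal function of $y$. Any random variable $X$ satisfies $2h(X)\le\log(2\pi V)+\E X^2/V$ for every $V>0$. Hence
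\begin{align*}
2h(y_t\mid y^{t-1},w^{t-L-1})&\le\log(2\pi K_L)+\E\, e_L(w',N)_t^2, &&0\le t\le T,\\
2h(w_{t-L}\mid y^{t},w^{t-L-1})&\le\log(2\pi/K_L)+\E\,\epsilon_L(w,N')_t^2, &&L\le t\le T.
\end{align*}
By the chain rule in the order $y_0,\ldots,y_L,w_0,y_{L+1},w_1,\ldots$, the left sides add up to $2h(w^{T-L},y^T)$. This is at least $2h(w^{T-L})+2h(y^T\mid w^T)=(2T+2-L)(1+\log2\pi)$, and the lemma follows. \done

\subsection{From the lattice to power and distortion}

In the next lemma, $|z|=1$, the inputs $w$ and $N$ are complex numbers, and $u$, $e$, and $\tx$ are given by (\ref{eq:code}) and (\ref{eq:err}).

\begin{lemma}\label{le:id}
Under the hypotheses of Theorem~\ref{th:main}, the Hermitian forms
$\calF_n:=\sum_{L=0}^n\mu_L(|e_L|^2-|e_{L-1}|^2)$
in $(w,N)$ converge, uniformly on the circle, to a form $\calF$. There are stable $\psi_1,\psi_2$ and continuous $\varphi_1,\varphi_2$ such that
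\begin{align}
\calF&=\frac{|u|^2}{Kc^2}+2\re(\psi_1u\bar N)+\varphi_1|N|^2,\label{eq:id1}\\
-\calF&=\frac{|\tx|^2}{K\kappa^2}+2\re(z\psi_2\tx\bar w)+\varphi_2|w|^2 .\label{eq:id2}
\end{align}
\end{lemma}

\pf See Appendix~\ref{app:id}. \done

\noindent\textbf{Proof of Theorem~\ref{th:main}: }Assume that $D$ and $P$ are finite. Fix $n$, and use the nonnegative weights $\pi_L:=\mu_L-\mu_{L+1}$ for $L<n$ and $\pi_n:=\mu_n$. They add up to $\mu_0$. Summation by parts and losslessness give
\begin{equation}\label{eq:parts}
\sum_L\pi_L|e_L|^2=\mu_0|N|^2+\calF_n,\qquad \sum_L\pi_L|\epsilon_L|^2=\mu_0|w|^2-\calF_n .
\end{equation}
Set $u,N,\tx,w$ to zero after time $T$, and compute $w'$, $N'$, and the lattice outputs from the truncated sequences. By causality, nothing changes up to time $T$. We may therefore bound the sums in Lemma~\ref{le:entropy} by the corresponding sums over all $t\ge0$. We evaluate these by Parseval's identity, using (\ref{eq:id1}) for the inputs $(w',N)$ and (\ref{eq:id2}) for the inputs $(w,N')$.

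The cross terms have mean zero, because $\E u_{t-j}N_t=0$ and $\E\tx_{t-j-1}w_t=0$ for $j\ge0$. The expected energies of $w'$ and $N'$ are bounded by a constant times those of $u,N,\tx,w$. Dividing by $T+1$ and letting $T\to\infty$, we obtain
\[
2\mu_0\le2\mu_0+\frac{P}{Kc^2}+\frac{D}{K\kappa^2}+C_0+\varepsilon_n(1+P+D),
\]
where $C_0$ is the mean of $\varphi_1+\varphi_2$ on the circle and $\varepsilon_n\to0$.

For the Kalman code in steady state, $\E e_{L,t}^2=1$ for all $L\ge-1$, so $\calF$ has mean zero. Taking means in (\ref{eq:id1}) and (\ref{eq:id2}) gives $C_0=-P_c/(Kc^2)-D_c/(K\kappa^2)$. Letting $n\to\infty$ proves (\ref{eq:main}). \done

\section{Channels on which the Kalman code is optimal}\label{sec:classes}

\begin{definition}\label{de:relax}
The channel is a \emph{relaxation channel} of order $m$ if
\[
H=1-\sum_{i=1}^m\frac{g_iz}{1-h_iz},\qquad g_i>0,\qquad 1>h_1>\cdots>h_m\ge0,\qquad H(1)\ge0 .
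\]
\end{definition}

The impulse response of $1/H$ is then a positive combination of nonoscillating exponentials, as for the relaxation systems of \cite{willems}. Let $a_*:=\min\{a,1/a\}$, and suppose that $h_1<a_*$. Condition (\ref{eq:orth}) reads
\begin{equation}\label{eq:oi}
O=1-\sum_{i=1}^m\frac{o_iz}{1-h_iz},\qquad o_i=\frac{g_iS(h_i)}K .
\end{equation}
Here $o_i>0$, since $S$ is positive on $[0,a_*)$. The function $\lambda\mapsto O(1/\lambda)$ increases between its poles, so $o=\prod_i(1-b_iz)$ with $1>b_1>h_1>b_2>\cdots>b_m>h_m$. Write $d=\prod_{k=0}^m(1-\lambda_kz)$; the $\lambda_k$ are the closed-loop modes. We call the code \emph{overdamped} if two distinct modes are real and lie in $(b_1,a_*)$.

\begin{theorem}\label{th:classes}
i) On a relaxation channel with $h_1<a_*$, a Kalman code exists for every $c>0$, and every overdamped Kalman code is optimal at $P_c$.

ii) Suppose in addition that $a>1$, and let $P_0:=(a^2-1)H(1/a)^2$. Then $D^*(P)=\infty$ for $P\le P_0$, and there is $P_1>P_0$ such that a Kalman code is optimal at each $P\in(P_0,P_1)$.

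iii) Let $0<a<1$, and let $H=\prod_{k=1}^m(1-f_kz)/q$ in lowest terms, with $\deg q\le m$. Suppose that the $f_k$ are distinct and nonzero, that $a>f_1>|f_k|$ for $k\ge2$, and that $1/H=\sum_lG_lz^l$ has $G_l>0$ for all $l$. Then a Kalman code is optimal at every sufficiently small $P>0$.
\end{theorem}

\pf See Appendix~\ref{app:roots}. \done

\begin{coro}\label{co:ma}
Let $H=1-gz$ with $0<g\le1$, and let $a\ge g$. For $K>\max\{1,a^2\}$, put $b:=g/K$ and
\begin{equation}\label{eq:ma}
P=(K-1)\left[1+\frac{g^2}K-\frac{2g(a+b)}{K+ab}\right],\qquad
D=\frac1{K-a^2}\left[1+\frac{b^2(K-1)}{K-a^2b^2}\right].
\end{equation}
If $K(a+b)(1+ab)>2\sqrt{ag}\,(K+ab)$, then $D^*(P)=D$. If $a\ge4g$, this condition always holds, and (\ref{eq:ma}) gives $D^*$ at every positive power at which it is finite.
\end{coro}

\pf Take $o=1-bz$ and $d=1-d_1z+d_2z^2$, with
\[
d_1=\frac{(a+b)(1+ab)}{K+ab},\qquad d_2=\frac{ab}K,\qquad
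c^2=\frac{(K-1)(K-a^2)(K-b^2)(K-a^2b^2)}{K(K+ab)^2}.
\]
Comparing coefficients verifies (\ref{eq:Q}). We have $b<a_*$, and $(K+ab)^2$ exceeds both $K(a+b)^2$ and $K(1+ab)^2$. Hence $0<d_1<1+d_2<2$, so $d$ has no zero in $|z|\le1$. Condition (\ref{eq:oi}) is $b=g/K$.

The stated inequality is $d_1^2>4d_2$, so the modes are real and distinct. Since $Q=ab(\omega-\omega_a)(\omega-b-1/b)+c^2$, they lie in $(b,a_*)$, and Theorem~\ref{th:classes} i) applies. The two orthogonality relations give
\[
P_c=\|H\|^2-K\|O\|^2+2\E u_te_t,\qquad \E u_te_t=K-1-g(a+b-d_1),\qquad (a^2-1)D_c=K\kappa^2-1 .
\]
With $\kappa c=d(1/a)=(K-1)(K-b^2)/(K(K+ab))$, these yield (\ref{eq:ma}); the case $a=1$ follows by continuity.

If $a\ge4g$, then $a+b>2\sqrt{ag}$ and $K(1+ab)>K+ab$. As $K\to\infty$, $P\to\infty$. As $K\downarrow\max\{1,a^2\}$, $P$ tends to $P_0$ if $a>1$ and to $0$ otherwise. Continuity and Theorem~\ref{th:classes} ii) complete the proof. \done

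\section{Asymptotic analysis at high power}\label{sec:high}

We now drop all structural assumptions on the channel.

\begin{theorem}\label{th:high}
For every real $a$ and every stable rational $H$ with $H(0)=1$, as $P\to\infty$,
\begin{equation}\label{eq:high}
\frac1{D^*(P)}=P+1-(|a|-|H_1|)^2-\sum_{j\ge2}H_j^2+o(1).
\end{equation}
\end{theorem}

\begin{remark}\rm
In the example of Section~\ref{sec:ex}, $\exp(2C)=P+2g\sqrt P+O(1)$. Thus the capacity gain of order $\sqrt P$ is not available for control. Moreover, if $\sum_{j\ge1}H_j^2>2|aH_1|$, then at high power the colored channel is worse for control than the white channel with the same innovation variance, although its capacity is at least as large.
\end{remark}

\pf \emph{Achievability.} Choose $\sigma=\pm1$ with $\sigma aH_1\le0$. For large $K$, let $c^2=(K-1)(K-a^2)/K$, and use
\[
v_t=\sigma^tc\,(x_t-a\hx_{t-1}),\qquad u_t=v_t-s_t,\qquad \hx_t=a\hx_{t-1}+\sigma^t\frac{K-1}{cK}\,y_t .
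\]
In steady state, $\E v_t^2=K-1$, $D=1/(K-a^2)$, and $\E v_tN_{t-j}=-(K-1)(\sigma a/K)^j$ for $j\ge1$. So the power is $K-1-2|aH_1|+\sum_{j\ge1}H_j^2+o(1)$, as required.

\emph{Converse.} Consider a sequence of codes with $P\to\infty$ and $1/D\ge P-O(1)$; other codes are irrelevant. We may take $\hx_t=\E[x_t\mid y^t]$. For each code, choose a horizon $T$ so large that all end effects below are $o(1)$. Let the time $t$ be uniform on $\{0,\ldots,T\}$, and include $t$ and the seed in every conditioning. Redefine $D:=\E\tx_t^2$, and put
\[
e_t:=y_t-\E[y_t\mid y^{t-1}],\quad v_t:=e_t-N_t,\quad \ts_t:=s_t-\E[s_t\mid y^{t-1}],\quad K:=\E e_t^2 .
\]
Since $v_t-\ts_t=u_t-\E[u_t\mid y^{t-1}]$,
\begin{equation}\label{eq:power}
P\ge K-1-2\E v_ts_t+\E\ts_t^2-o(1).
\end{equation}

\emph{Step 1: the entropy balance.} Let $\delta_1$ be the mean relative entropy of the law of $e_t$ given $y^{t-1}$ with respect to $\calN(0,K)$. Let $\delta_2:=I(v_t;y_t\mid x_t,y^{t-1})$ and $\delta:=\delta_1+\delta_2$. Then $\frac12\log K=\delta+I(x_t;y_t\mid y^{t-1})$.

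For a fixed time $j$, let $M_j\le\E\tx_j^2$ be the conditional entropy power of $x_j$ given $y^j$, with $M_{-1}=0$. The conditional entropy power inequality gives $2I(x_j;y_j\mid y^{j-1})\ge\log((1+a^2M_{j-1})/M_j)$. The sum over $j$ is at least $\sum_j\log(a^2+1/M_j)-O(\log T)$. By convexity,
\begin{equation}\label{eq:balance}
K\ge a^2+\frac{1+2\delta}D-o(1).
\end{equation}
Since $\sqrt{K-1}\le\sqrt P+O(1)$, it follows that $KD\to1$ and $\delta\to0$.

\emph{Step 2: the receiver does not learn the noise.} Let $p$ be the density of $e_t$ given $y^{t-1}$. Then $\E[N_t\mid y^t]=-p'(e_t)/p(e_t)$, and $\int|p''|\le1$ because $p$ is a mixture of unit-variance Gaussian densities. Let $f$ be the difference between $p$ and the $\calN(0,K)$ density. Pinsker's inequality and Landau's inequality $(\int|f'|)^2\le4\int|f|\int|f''|$ give $\E\int|p'|\to0$. Since fourth moments are bounded, $\|\E[N_t\mid y^t]\|\to0$. Next,
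\[
I(N^{t-1};x_t,y_t\mid y^{t-1})\le I(x_{t-1};x_t\mid y^{t-1})+\delta_2\le a^2D/2+\delta_2\to0 .
\]
By Pinsker's inequality and truncation, $\|\E[N_{t-j}\mid x_t,y^t]-\E[N_{t-j}\mid y^{t-1}]\|\to0$ for each $j\ge1$. By induction on $j$, both terms tend to zero. As $\sum_j|H_j|<\infty$, we conclude that
\begin{equation}\label{eq:nolearn}
\E\ts_t^2\to\sum_{j\ge1}H_j^2,\qquad \|\E[s_t\mid x_t,y^{t-1}]\|\to0,\qquad \|\E[s_t\mid x_{t-1},y^{t-1}]\|\le|H_1|+o(1).
\end{equation}

\emph{Step 3: the correlation with the noise.} Given $(x_t,y^{t-1})$, draw a copy $(v^\circ,e^\circ)$ of $(v_t,e_t)$ that is conditionally independent of everything else. Talagrand's inequality \cite{tal} states that the squared Wasserstein distance of a law from $\calN(0,1)$ is at most twice its relative entropy. Using monotone transport, we can therefore write $e^\circ=\sqrt K(G+\rho)$. Here $G$ and $\rho$ are functions of $(e^\circ,y^{t-1})$, $G$ is $\calN(0,1)$ given $y^{t-1}$, and $\E\rho^2\le2\delta_1$. The variable $e_t$ has the same representation.

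We have $\|\E[G\mid x_{t-1},y^{t-1}]\|^2\le2I(G;x_{t-1}\mid y^{t-1})\le a^2D$. Also, $G$ and $s_t$ are conditionally independent given $(x_{t-1},y^{t-1})$, and $\rho$ and $s_t$ are conditionally independent given $(x_t,y^{t-1})$. With (\ref{eq:nolearn}), this gives
\[
\E v^\circ s_t=\E e^\circ s_t\le|aH_1|+o(1)(1+\sqrt{K\delta}).
\]
It remains to replace $v^\circ$ by $v_t$. Squared Hellinger distance is bounded by relative entropy. Comparing both $\calN(v_t,1)$ and $\calN(v^\circ,1)$ with the law of $e_t$ given $(x_t,y^{t-1})$, we obtain
\[
\E\left[1-\exp(-(v_t-v^\circ)^2/8)\right]\le2\delta_2 .
\]
So the event $B:=\{|v_t-v^\circ|>1\}$ has probability $O(\delta)$, and its complement contributes $O(\sqrt\delta)$ to $\E(v_t-v^\circ)s_t$. H\"older's inequality and the representation above give $\|(v_t-v^\circ)1_B\|=O(\sqrt K\delta^{1/4})$ and $\|s_t1_B\|=O(\delta^{3/8})$. Hence
\begin{equation}\label{eq:corr}
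\E v_ts_t\le|aH_1|+o(1)(1+\sqrt{K\delta}).
\end{equation}

\emph{Step 4.} Combining (\ref{eq:power})--(\ref{eq:corr}) with $KD\to1$ gives
\begin{equation}\label{eq:final}
P\ge\frac1D+a^2-1-2|aH_1|+\sum_{j\ge1}H_j^2+K\delta-o(1),
\end{equation}
which proves the converse. \done

\section{A necessary condition for optimality}\label{sec:nec}

Call a code \emph{LTI} if $u=U_ww+U_NN$ and $\tx=X_ww+X_NN$ with stable rational transfer functions. Every Kalman code is LTI.

\begin{theorem}\label{th:fail}
Let $H\ne1$.

i) If $a=0$, then no LTI code is optimal at any $P>0$.

ii) If $|aH_1|<\sum_{j\ge1}H_j^2$, then no LTI code is optimal at any sufficiently large $P$.
\end{theorem}

\begin{remark}\rm
For $H=1-gz$ with $0<|g|\le1$, Corollary~\ref{co:ma} and Theorem~\ref{th:fail} exhibit both behaviors. A linear code is optimal at every positive power that allows finite distortion if $|a|\ge4|g|$. Every LTI code is suboptimal at high power if $|a|<|g|$. Theorem~\ref{th:fail} makes no claim about time-varying linear codes.
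\end{remark}

\subsection{Properties of an optimal LTI code}

Because a common seed is allowed, $D^*$ is convex. It is positive by the entropy balance of Section~\ref{sec:high}, and it tends to zero. So in both cases of the theorem, an optimal code minimizes $D+\gamma P$ over all codes for some $\gamma>0$. Suppose that an LTI code does so.

Write the ratio of $U_w$ to $H+U_N$ in lowest terms and factor as in (\ref{eq:Q}). This gives $y=Oe$ and $e=E_ww+E_NN$. Here $O,E_w,E_N$ are stable, $O(0)=E_N(0)=1$, $|E_w|^2+|E_N|^2=K$ on the circle, and $E_w,E_N$ have no common zero in $|z|\le1$. The receiver can compute $e$, which is the steady-state KF innovation \cite{ksh}. We work in steady state, and put $v_t:=e_t-N_t$ and $\ts_t:=v_t-u_t$.

Optimality implies that $\tx_t$ is orthogonal to $e^t$. It also implies that $u_t$ is orthogonal to $e^{t-1}$, since a known term can be subtracted from the input and added back at the receiver \cite{le}. Finally, we may run the code on $\lambda w$ and divide the estimate by $\lambda$. This replaces $(U_w,X_N)$ by $(\lambda U_w,X_N/\lambda)$, and stationarity at $\lambda=1$ gives
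\begin{equation}\label{eq:scale}
\gamma\|U_w\|^2=\|X_N\|^2 .
\end{equation}

\begin{lemma}\label{le:flash}
For $\zeta$ in the closed linear span of $\{w_j:j\le0\}$ and $\{N_j:j<0\}$, let
\[
\Lambda(\zeta):=\sum_{t\ge0}\left[(\E u_t\zeta)^2+\gamma^{-1}(\E\tx_t\zeta)^2\right].
\]
Then $|\E\ts_0\zeta|+\sqrt{\Lambda(\zeta)}\le\sqrt K\,\|\zeta\|$.
\end{lemma}

\pf Suppose not. By continuity and homogeneity, there is a finite linear combination $\zeta$ with $\|\zeta\|=1$ and $\E\ts_0\zeta+\sqrt{\Lambda(\zeta)}>\sqrt K$. We have $\E\ts_0\zeta=\E e_0\zeta-\E u_0\zeta$ and $\E e_0\zeta\le\sqrt K$, so $\Lambda(\zeta)>0$. Hence there are $\eta$ and $\vartheta$ with
\[
\E e_0\zeta+\eta>\vartheta>\sqrt K,\qquad (\E u_0\zeta+\eta)^2<\Lambda(\zeta).
\]

For large $R$, modify the code as follows. On the event $B:=\{\zeta>R\}$, the encoder adds $R\eta$ to $u_0$. Both ends then observe whether the event $F:=\{e_0+R\eta1_B>R\vartheta\}$ has occurred. On $F$, three corrections are made. The receiver subtracts $R\eta$ from $y_0$. The encoder subtracts $R\,\E u_t\zeta$ from each input with $t\ge1$, and the receiver adds it back to $y_t$. The receiver also adds $R\,\E\tx_t\zeta$ to each estimate with $t\ge0$. In all cases, the encoder adds $R\eta(1_B-1_F)H_t$ to each input with $t\ge1$. The underlying linear code then runs exactly as if $N_0$ had been replaced by $N_0+R\eta(1_B-1_F)$.

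Nothing changes outside $B\cup F$. Given $B$, each signal equals $R$ times its correlation with $\zeta$, plus a term whose moments are bounded in $R$. Thus $\Prob(F^c\mid B)$ is exponentially small in $R^2$. The same holds for $\Prob(F\setminus B)/\Prob(B)$, because $\Prob(F\setminus B)\le\exp(-R^2\vartheta^2/2K)$. All changes in $u$ and $\tx$ are bounded by $R$ times a fixed exponentially decaying sequence. So the events $B\setminus F$ and $F\setminus B$ contribute $o(\Prob(B))$ to the expected change in $\sum_t(\tx_t^2+\gamma u_t^2)$. The total expected change is therefore
\[
\Prob(B)\left(\gamma R^2\left[(\E u_0\zeta+\eta)^2-\Lambda(\zeta)\right]+O(R)\right),
\]
which is negative for a large fixed $R$.

Repeat the modification every $T_0$ steps. The initial transient vanishes. The effects of earlier repetitions on later signals are bounded by deterministic quantities that tend to zero as $T_0\to\infty$. For large $T_0$, each repetition therefore still lowers the expected cost by a fixed amount. This lowers $D+\gamma P$, a contradiction. \done

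\subsection{Proof of Theorem~\ref{th:fail}}

i) Let $a=0$. Orthogonality gives $\hx=\kappa e$ with $\kappa=E_w(0)/K$, and $D=1-K\kappa^2$. Here $\kappa\ne0$, since $D^*(P)<1$. With the decoder fixed, the encoder may replace $U_w=OE_w$ by $OE$ for any stable $E$. So $E_w$ minimizes
\[
\|1-\kappa E\|^2+\gamma\|OE\|^2=1-2\kappa E(0)+\big\|(\kappa^2+\gamma|O|^2)^{1/2}E\big\|^2 .
\]
By spectral factorization, the minimizer has $E(0)=\kappa/M$, where $M$ is the geometric mean of $\kappa^2+\gamma|O|^2$. Hence $M=1/K$. The geometric mean is superadditive, and that of $|O|^2$ is at least $1$. Therefore $M\ge\kappa^2+\gamma$, and $D=K(M-\kappa^2)\ge\gamma K$.

By (\ref{eq:scale}), $\Lambda(w_0)=\|U_w\|^2+\|X_w\|^2/\gamma=D/\gamma\ge K$. Since $\sqrt\Lambda$ is a seminorm, one of $\zeta=w_0\pm\varepsilon\ts_0$ has $\Lambda(\zeta)\ge K$. As $\ts_0$ is orthogonal to $w_0$, Lemma~\ref{le:flash} gives
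\[
\varepsilon\,\E\ts_0^2+\sqrt K\le\sqrt{K(1+\varepsilon^2\E\ts_0^2)}\qquad\text{for all }\varepsilon>0 .
\]
So $\ts=(H-1)N-(O-1)e$ vanishes. Since $E_w\ne0$, this forces $O=1$ and then $H=1$, a contradiction.

ii) Take $\zeta=v_0=e_0-N_0$, and put $V:=K-1$ and $\chi:=\E v_0\ts_0$. Then $\E u_0v_0=V-\chi$. By orthogonality, $\E u_tv_0=-\E u_tN_0$ for $t\ge1$ and $\E\tx_tv_0=-\E\tx_tN_0$ for $t\ge0$. With (\ref{eq:scale}),
\[
\Lambda(v_0)=(V-\chi)^2+\|U_N\|^2+\|X_N\|^2/\gamma=(V-\chi)^2+P .
\]
Lemma~\ref{le:flash} gives $(V-\chi)^2+P\le(\sqrt{KV}-\chi)^2$. Since $P=V-2\chi+\E\ts_0^2$, this is
\begin{equation}\label{eq:nec}
\E\ts_0^2\le\frac{2\,\E v_0\ts_0}{1+\sqrt{1-1/K}} .
\end{equation}
Suppose that LTI codes are optimal along a sequence $P\to\infty$. The time averages of Section~\ref{sec:high} converge to the steady-state values used here. By (\ref{eq:high}) and (\ref{eq:final}), $K\delta\to0$. Then (\ref{eq:nolearn}), (\ref{eq:corr}), and (\ref{eq:nec}) give $\sum_{j\ge1}H_j^2\le|aH_1|$, a contradiction. \done

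\section{Conclusions and future work}

In this paper, we showed that with both process noise and channel memory, the limits of estimation and control depend on the age of the information delivered as well as on its total rate. For a scalar plant, the Kalman code is optimal among all causal codes when its prices are nonnegative and nonincreasing, and we verified this for two classes of channels of arbitrary order. For every stable rational noise filter, we found the high-power behavior of the optimum. We also found regimes in which every LTI code can be improved.

The main open problem is to close the gap between Theorem~\ref{th:main} and Lemma~\ref{le:flash}. For moving-average noise, it includes the range $|g|\le|a|<4|g|$ at high power. We also do not determine the exact optimum where LTI codes fail, and we do not treat vector plants.

\appendices

\section{Proof of Lemma~\ref{le:id}}\label{app:id}

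\emph{Convergence.} Since $|\alpha_L|^2+|\beta_L|^2=Q$ on the circle, the coefficients of $\alpha_L$ and $\beta_L$ are bounded. So $K_L$ is bounded and $\theta_L\to0$. Then $z^j\beta_{L+j}-\beta_L\to0$ for each $j$. Taking $j$ larger than all the degrees shows that $\beta_L\to0$. By (\ref{eq:inv}), $|e_L|^2\to|e|^2/K$ uniformly as Hermitian forms. As $\mu_L$ is monotone and bounded, (\ref{eq:parts}) shows that $\calF_n$ converges uniformly.

\emph{A conservation law.} Let $(\alpha_L,\beta_L)$ be any solution of (\ref{eq:schur}) at a point $z\ne\pm1$, with the same angles $\theta_L$. Let $(\bar\alpha_L,\bar\beta_L)$ be any solution at $1/z$. Define $Y_L$ by (\ref{eq:price}), and put $Z_L:=\alpha_L\bar\alpha_L-\beta_L\bar\beta_L$. Rotations preserve the numerator of $Y$, so
\begin{equation}\label{eq:Yprev}
Y_{L-1}=\frac{z\beta_L\bar\alpha_L-\bar\beta_L\alpha_L/z}{z-1/z}.
\end{equation}
We use this formula to define $Y_{-1}$. The quantity $\beta\bar\alpha+\bar\beta\alpha$ equals $X:=2Y_{L-1}-\omega Y_L$ before the rotation $\mathbf R_L$, and $X^+:=\omega Y_L-2Y_{L+1}$ just after it. The pair $(Z_{L+1},X^+)$ is obtained from $(Z_L,X)$ by $\mathbf R_L^2$. Hence $Z_{L+1}-Z_L=\tau_L(X+X^+)$ and $X-X^+=\tau_L(Z_L+Z_{L+1})$, that is,
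\begin{equation}\label{eq:rec}
Z_{L+1}-Z_L=2\tau_L(Y_{L-1}-Y_{L+1}),\qquad \tau_L(Z_L+Z_{L+1})=2(Y_{L-1}+Y_{L+1}-\omega Y_L).
\end{equation}
Let $(Y,Z)$ and $(Y',Z')$ solve (\ref{eq:rec}) with parameters $\omega$ and $\omega'$, and put
\[
W_L:=Z_LZ'_L+4(Y_{L-1}Y'_{L-1}+Y_LY'_L)-2\omega(Y_{L-1}Y'_L+Y'_{L-1}Y_L).
\]
By (\ref{eq:rec}),
\begin{align*}
Z_{L+1}Z'_{L+1}-Z_LZ'_L={}&4(Y_{L-1}Y'_{L-1}-Y_{L+1}Y'_{L+1})\\
&-2\omega Y_L(Y'_{L-1}-Y'_{L+1})-2\omega'Y'_L(Y_{L-1}-Y_{L+1}),
\end{align*}
and therefore
\begin{equation}\label{eq:W}
W_{L+1}-W_L=(\omega-\omega')\frac{Y'_L}{\tau_L}(Z_{L+1}-Z_L).
\end{equation}

\emph{Summation.} For the primed solution, take the polynomials $Y_L,Z_L$ of the code, evaluated at $\omega'=\omega_a$ and divided by $Q(\omega_a)$. Then $Y'_L/\tau_L=a\mu_L$, $Y'_L\to0$, and $Z'_L\to1$. Let $\sigma:=O(a)/c$. Since $\alpha_0(1/a)=0$, we have $Z'_0=-1$, $Y'_{-1}=\sigma$, and $Y'_0=a\sigma$ (for $a=1$, by continuity).

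For the unprimed solution, let $|z|=1$. Take $(e_{L-1},z\epsilon_{L-1})$ in the role of $(\bar\alpha_L,\bar\beta_L)$, and its complex conjugate in the role of $(\alpha_L,\beta_L)$. Then $Z_{L+1}=2|e_L|^2-|w|^2-|N|^2$, and
\[
W_0=|w|^2-|N|^2+4\sigma\re(AN\bar w),\qquad \lim_{L\to\infty}W_L=2|e|^2/K-|w|^2-|N|^2 .
\]
Summing (\ref{eq:W}) and using $a(\omega_a-\omega)=|A|^2$, we obtain
\begin{equation}\label{eq:F}
|A|^2\calF=|w|^2-|e|^2/K+2\sigma\re(AN\bar w).
\end{equation}

\emph{The channel side.} Substitute $cw=\Delta e-AON$ and $Oe=u+HN$ into (\ref{eq:F}), and use $K|\Delta|^2=c^2+|AO|^2$. This gives (\ref{eq:id1}) with
\[
Kc^2\psi_1=\frac{KO(a)-(K\bar O-\bar HS)}S .
\]
The numerator is stable by (\ref{eq:orth}). The only possible zero of $S$ in $|z|\le1$ is a simple zero at $1/a$, where the numerator vanishes. So $\psi_1$ is stable.

\emph{The source side.} Substitute $\kappa e=w-A\tx$ and $AON=\Delta e-cw$ into (\ref{eq:F}). This gives (\ref{eq:id2}) with
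\[
\psi_2=\frac1{\kappa(z-a)}\left[\frac{\sigma d}o-\frac1{K\kappa}\right].
\]
If $a\le1$, the bracket vanishes at $z=a$ by (\ref{eq:kappa}). So $\psi_2$ is stable. Finally, $\varphi_1$ and $\varphi_2$ are continuous, because $\calF$ is continuous and both changes of variables are continuously invertible on the circle. \done

\section{Proof of Theorem~\ref{th:classes}}\label{app:roots}

\subsection{Prices in terms of closed-loop modes}

In all three parts, $\deg\alpha_L=m+1>\deg\beta_L$ for every $L$. Suppose that the modes $\lambda_0,\ldots,\lambda_m$ are distinct. Put $\omega_k:=\lambda_k+1/\lambda_k$, $p_L^k:=-Y_L(\omega_k)/Q'(\omega_k)$, and $\Phi_L:=\beta_L/\alpha_L$. Then $Y_L/Q=\sum_kp_L^k/(\omega_k-\omega)$. Letting $z\to0$ in (\ref{eq:price}) shows that $\omega Y_L/Q\to-\tau_L$. Hence
\begin{equation}\label{eq:res}
\tau_L=\sum_{k=0}^mp_L^k,\qquad a\mu_L\tau_L=\sum_{k=0}^m\frac{p_L^k}{\omega_k-\omega_a}.
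\end{equation}
Suppose that $\alpha_L(\lambda_k)\ne0$. Since $Q(\omega_k)=0$, at $z=\lambda_k$ we have $(\bar\alpha_L,\bar\beta_L)=\rho_k(-\beta_L,\alpha_L)$ for some $\rho_k$. By (\ref{eq:price}) and (\ref{eq:Yprev}),
\begin{equation}\label{eq:ratio}
Y_L(\omega_k)=\rho_k\frac{\alpha_L(\lambda_k)^2+\beta_L(\lambda_k)^2}{1/\lambda_k-\lambda_k},\qquad
p_{L-1}^k=R_kp_L^k,\qquad R_k:=\frac{1/\lambda_k+\lambda_k\Phi_L(\lambda_k)^2}{1+\Phi_L(\lambda_k)^2}.
\end{equation}

\subsection{Proof of i)}

\emph{Existence.} On the box $0\le o_i\le g_i/\sqrt{1+c^2}$, the function $O$ has no zero in $|z|\le1$. There, $0<S(h_i)\le\sqrt K$ by the maximum principle, and $K=\|\alpha_0/d\|^2+\|\beta_0/d\|^2\ge1+c^2$. So the right side of (\ref{eq:oi}) maps the box continuously into itself, and Brouwer's theorem gives a solution.

Now consider an overdamped code. Call level $L$ \emph{regular} if $\alpha_L$ and $\beta_L$ are positive multiples of $(1-a'z)\prod_{k=1}^m(1-b'_kz)$ and $\prod_{k=1}^m(1-h'_kz)$, where
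\begin{equation}\label{eq:regular}
1/\lambda_0>a'>\lambda_0>\lambda_1>b'_1>h'_1>\lambda_2>\cdots>\lambda_m>b'_m>h'_m\ge0 .
\end{equation}

\emph{Step 1: level $0$ is regular.} At $z=b_k$ we have $Q=\beta_0\bar\beta_0$. At $z=h_k$ with $k<m$ we have $Q=\alpha_0\bar\alpha_0$. Both values have sign $(-1)^{k-1}$. So there is a mode in each interval $(b_{k+1},h_k)$. The remaining two modes lie in $(b_1,a_*)$ by hypothesis.

\emph{Step 2: regularity is preserved.} Let level $L$ be regular. Then $\theta_L>0$, and $\alpha_L$ and $\beta_L$ are positive at every $\lambda_k$. Hence $\alpha_{L+1}(\lambda_k)>0$. The number $\rho_k$ has the sign of $\beta_L(1/\lambda_k)$, which is $+$ for $k=0$ and $(-1)^{k-1}$ for $k\ge1$. Rotations commute with $(\alpha,\beta)\mapsto(-\beta,\alpha)$, so
\[
\beta_{L+1}(1/\lambda_k)=\lambda_k\rho_k\,\alpha_{L+1}(\lambda_k),\qquad
\alpha_{L+1}(1/\lambda_k)=-\lambda_k\rho_k\,\beta_{L+1}(\lambda_k).
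\]
By (\ref{eq:schur}), $\beta_{L+1}$ has degree $m$ and leading sign $(-1)^m$. With $\lambda_{m+1}:=0$, it therefore has one zero $1/h''_k$ in each interval $(1/\lambda_k,1/\lambda_{k+1})$, $1\le k\le m$. It is positive on $[0,1/\lambda_1]$.

Consequently, $\alpha_{L+1}$ is positive at $\lambda_0$, negative at $1/\lambda_0$, and of sign $(-1)^k$ at $1/\lambda_k$ for $k\ge1$. Its leading sign is $(-1)^{m+1}$. So it has one zero in $(\lambda_0,1/\lambda_0)$ and one zero $1/b''_k$ in each interval $(1/\lambda_k,1/\lambda_{k+1})$. At $z=b''_k$, the polynomial $Q=K\prod_j\lambda_j(\omega_j-\omega)$ has sign $(-1)^{k+1}$ and equals $\beta_{L+1}(b''_k)\beta_{L+1}(1/b''_k)$. Thus $\beta_{L+1}$ has the same sign at $1/b''_k$ as at $1/\lambda_k$. This gives $h''_k<b''_k$, so level $L+1$ is regular.

It follows that $\tau_L>0$ for all $L$. Since $Q'(\omega_k)$ has sign $(-1)^{k+1}$, (\ref{eq:ratio}) gives $p_L^0>0$ and $p_L^k<0$ for $k\ge1$.

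\emph{Step 3: $R_k>R_0$ for $k\ge1$, at every level.} Use the notation of (\ref{eq:regular}), and write $R:=R_0\in(\lambda_0,1/\lambda_0)$. The polynomial $\Gamma(\omega):=Y_{L-1}-RY_L$ has degree at most $m$ and vanishes at $\omega_0$. At a zero $z$ of $\bar\alpha_L$,
\[
\Gamma=(1/z-R)\,\frac{\bar\beta_L\alpha_L}{1/z-z}.
\]
At $z=b'_k$ this has sign $(-1)^{k-1}$. So the other $m-1$ zeros of $\Gamma$ exceed $b'_1+1/b'_1$, and $\Gamma<0$ for $\omega<\omega_0$. At $z=a'$ we have $\omega<\omega_0$ and
\[
\Gamma=(1-Ra')\,\beta_L(1/a')\,\alpha_L(0)\prod_k(1-a'b'_k),
\]
also for $a'=1$ by continuity. All factors after the first are positive, so $Ra'>1$. Now consider
\[
\frac{\lambda(R-\lambda)}{1-R\lambda}\,\Phi_L(\lambda)^2
=\frac{R-\lambda}{1-a'\lambda}\cdot\frac{\tau_L^2\lambda}{(1-R\lambda)(1-a'\lambda)}\cdot\prod_k\left(\frac{1-h'_k\lambda}{1-b'_k\lambda}\right)^2 .
\]
Each factor on the right is positive and increasing on $(0,\lambda_0]$, the first because $Ra'>1$. By (\ref{eq:ratio}), the product equals $1$ at $\lambda_0$. So it is less than $1$ at $\lambda_k$ for $k\ge1$, which is equivalent to $R_k>R$.

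\emph{Step 4.} By Step 3, the ratios $r_L^k:=-p_L^k/p_L^0>0$, $k\ge1$, decrease in $L$. Their sum is less than $1$, since $\tau_L>0$. With $c_k:=1/(\omega_k-\omega_a)$, we have $c_0>c_k>0$, and (\ref{eq:res}) becomes
\begin{equation}\label{eq:mu}
a\mu_L=c_0+\frac{\sum_{k\ge1}(c_0-c_k)r_L^k}{1-\sum_{k\ge1}r_L^k}.
\end{equation}
So the prices are positive and decreasing, and Theorem~\ref{th:main} applies.

\subsection{Proof of ii)}

At $c=0$ we have $K=a^2$ and $S=(1-az)/(1-z/a)$, whatever $o$ is. So (\ref{eq:oi}) has the solution $o_i=g_i(1-ah_i)/(a(a-h_i))$. For it, $O(a)=H(1/a)>0$, and hence $b_1<1/a$. By the implicit function theorem, this solution extends to a continuous branch for small $c$.

On $(b_1,1/a)$ we have $\alpha_0\bar\alpha_0<0$, while $Q>0$ at both endpoints when $c>0$. So the codes on the branch are overdamped for small $c>0$, and $D^*(P_c)=D_c$.

As $c\to0$, we have $D_c\ge\kappa^2\to\infty$. Also $OS-H\to-(a^2-1)H(1/a)z/(a-z)$, so $P_c\to P_0$. Since $D^*$ is nonincreasing, it follows that $P_c>P_0$ and that $D^*(P)=\infty$ for $P\le P_0$. By continuity, the values $P_c$ cover an interval $(P_0,P_1)$.

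\subsection{Proof of iii)}

At $c=0$ we have $K=S=1$, whatever $o$ is. So (\ref{eq:orth}) has a continuous branch of solutions with $O\to H$ and $P_c\to0$ as $c\to0$. Along it, $K\to1$ and $\lambda_k\to f_k$, where $f_0:=a$. Since $\|\alpha_L/d\|^2+\|\beta_L/d\|^2=K$ and $\alpha_L(0)\ge1$, we have
\[
\|\alpha_L/d-\alpha_L(0)\|^2+\|\beta_L/d\|^2\le K-1 .
\]
Hence $\Phi_L(\lambda_k)\to0$ uniformly in $L$. By (\ref{eq:ratio}), $R_k\to1/f_k$ uniformly in $L$.

For fixed $L$, the recursion (\ref{eq:schur}) gives $\tau_L/c\to\sum_{l\le L}G_la^{L-l}$. Also $p_L^k/c\to\eta_kf_k^L$ for some constants $\eta_k$. By (\ref{eq:res}), the $\eta_k$ are the partial fraction coefficients of $1/(AH)$. They are nonzero, $\eta_0=\sum_lG_la^{-l}>0$, and $\sum_{k\ge1}\eta_k(f_k/a)^L=-\sum_{l>L}G_la^{-l}$. In particular, $\eta_1<0$. Since $c_k/c_0\to0$ for $k\ge1$, we obtain, for each fixed $L$,
\[
\frac{a\mu_L}{c_0}\to\frac{\eta_0}{\sum_{l\le L}G_la^{-l}} .
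\]
The limit is positive and strictly decreasing in $L$. Moreover, $c_0>0$, because $\mu_0=O(a)/c^2>0$ by Appendix~\ref{app:id}.

It remains to treat large $L$ uniformly. Since $a>f_1>|f_k|$ and the convergence of $R_k$ is uniform, the term $k=1$ dominates in (\ref{eq:mu}). Precisely, for each $\varepsilon>0$ there is $L_0$ such that, for all small $c$ and all $L\ge L_0$,
\[
\tau_L>0,\qquad r_L^1>0,\qquad \left|\frac{a\mu_L/c_0-1}{r_L^1}-1\right|<\varepsilon,\qquad \left|\frac{r_{L+1}^1}{r_L^1}-\frac{f_1}a\right|<\varepsilon .
\]
For small $\varepsilon$, the prices are thus positive and decreasing from $L_0$ on. For $L\le L_0$, the same follows from the limit above. Theorem~\ref{th:main} applies for all small $c$, and the values $P_c$ cover an interval $(0,P_1)$. \done

\end{document}
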